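# Online Robust Control without Disturbance Preview: Curvature and the Exact Price of Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a controller can attenuate adversarial disturbances in a known system when it cannot see future disturbances. Earlier guarantees, stated in terms of the attenuation $\overline\gamma$ of a clairvoyant controller, need a long disturbance preview. We show that the relevant quantity without preview is an upper bound $\Lambda$ on the *curvature* of the clairvoyant cost as a function of the disturbance.

Consider a nonlinear system with nonconvex costs, an arbitrary input set, a compact convex disturbance set and finite $\Lambda$. If the costs are known and $\gamma\ge\Lambda$, the minimax excess of the cost over $\gamma$ times the disturbance energy equals its clairvoyant value. With only an $M$-step preview of adversarial costs, and under a cost controllability assumption, a receding horizon controller attains attenuation $(1+O(M^{-1/2}))\max\{\Lambda,\overline\gamma\}$ with bounded excess. This controller is randomized, and its guarantee holds in expectation for sequences fixed in advance. When $\Lambda\ge\overline\gamma$, the level $\Lambda$ is optimal over this class of systems. Deterministic controllers can be worse by any factor.

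For linear systems with unconstrained inputs, squared-norm costs and a measurement of the current disturbance, no curvature assumption or randomization is needed. There, the worst-case ratio of the attainable attenuation to $\overline\gamma$ is exactly the squared dyadic martingale type 2 constant of the norm. It equals one only for Euclidean norms.

## 1 Introduction

Linear $\mathcal H_\infty$ theory rests on a striking fact. Suppose that a controller which starts from rest at an arbitrary time, and is then told the whole future disturbance, can keep a quadratic cost below $\overline\gamma$ times the disturbance energy. Then a causal controller can do the same. This is the control-theoretic content of the theorems of Nehari and Arveson [3, 4].

Muthirayan and Khargonekar [1] took the same clairvoyant hypothesis as the starting point for nonlinear systems with general adversarial costs. They assume that $c_t(x,u)\ge\underline\alpha\sigma(x)$ and that the optimal cost for a known disturbance sequence is at most $\overline\alpha\sigma(x)+\overline\gamma\sum_k\|w_k\|^2$. They measure an online controller by

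$$R^p_T(\gamma)=\Big(\sum_{t=1}^Tc_t(x_t,u_t)-\gamma\sum_{t=1}^T\|w_t\|^2\Big)_+ .$$

They ask how small this quantity can be made, and for which $\gamma$ it can be sublinear in $T$.

Their attenuation guarantee requires exact knowledge of the next $M>\kappa^2+1$ disturbances, where $\kappa=\overline\alpha/\underline\alpha$, and the guaranteed level is at least $M\overline\gamma$. Without preview, they bound the cost by a multiple of $T\max_{w\in\mathcal W}\|w\|^2$. That bound grows linearly even if no disturbance occurs.

Future disturbances are rarely available in practice. So we ask: *when can a clairvoyant guarantee be met without them, and what is lost when it cannot?*

### 1.1 Contribution

The system is known throughout. Let $\Lambda$ be such that the clairvoyant cost minus $\Lambda\|w\|^2$ is concave in the disturbances not yet seen (Assumption 4).

1. **Preview has no value above the curvature (Theorem 1).** For known costs and $\gamma\ge\Lambda$, the minimax value of $R^p_T(\gamma)$ without preview equals its value with full foresight. The dynamics may be nonlinear, the costs nonconvex and the inputs discrete. Corollary 1 turns this into an equivalence, which is a nonlinear form of the Nehari–Arveson theorem.

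2. **A finite cost preview suffices (Theorem 2).** Add the two inequalities assumed in [1], and let the cost preview be $M>\kappa^2+1$. Then $R^p_T(\gamma_c)=O(1)$ for
$$\gamma_c=\frac{\max\{\Lambda,\overline\gamma\}}{(1-\kappa/\sqrt{M-1})^2}.$$

3. **The exact price of causality (Theorem 3).** Consider linear systems with unconstrained inputs and costs built from a norm $\|\cdot\|_Y$. Suppose the current disturbance is measured. The best attenuation that can be guaranteed for all such systems is exactly $\beta(Y)\overline\gamma$, where $\beta(Y)$ is the martingale constant defined in (5). In dimension $d$ it equals $d$ for $\ell_1$ and is $\Theta(\log d)$ for $\ell_\infty$. For $\ell_q$ with $2\le q<\infty$, its supremum over $d$ is $q-1$.

4. **Sharpness (Theorem 4).** Results 1 and 2 use a randomized controller and hold in expectation against sequences fixed in advance. Randomization cannot be removed. For $\Lambda\ge\overline\gamma$, the level $\Lambda$ cannot be lowered over the class.

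### 1.2 Notations

We write $a_{s:t}=(a_s,\dots,a_t)$ and $a_+=\max\{a,0\}$. An unmarked norm is Euclidean for vectors and spectral for matrices. For a sequence, $\|w\|^2=\sum_k\|w_k\|^2$. Random signs are independent and uniform on $\{-1,1\}$.

## 2 Preliminaries

The system is

$$x_{t+1}=f(x_t,u_t,w_t),\tag{1}$$

where $f:\mathcal X\times\mathcal U\times\mathcal W\to\mathcal X$ is known and continuous. The sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$ are arbitrary and nonempty.

As in [1], the input $u_t$ may depend on $x_{1:t}$, $u_{1:t-1}$, $w_{1:t+M_w-1}$ and $c_{1:t+M_c-1}$. Our controllers have $M_w=0$ (past disturbances only) or $M_w=1$ (the current one as well).

A controller may also use private randomness. In that case the total cost in $R^p_T$ is replaced by its expectation, and the costs and disturbances are arbitrary sequences fixed in advance. For deterministic controllers this last restriction is immaterial.

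For $1\le t\le\tau\le T$ and $w=w_{t:\tau}$, let $J^{t,\tau}(x,u_{t:\tau},w)=\sum_{k=t}^{\tau}c_k(x_k,u_k)$ along (1) with $x_t=x$. The clairvoyant cost, and the clairvoyant cost with the first input fixed, are

$$V^{t,\tau}(x,w)=\inf_{u_{t:\tau}}J^{t,\tau}(x,u_{t:\tau},w),\qquad Q^{t,\tau}(x,u,w)=c_t(x,u)+V^{t+1,\tau}\big(f(x,u,w_t),w_{t+1:\tau}\big),$$

with $V^{\tau+1,\tau}=0$. Thus $V^{t,\tau}=\inf_uQ^{t,\tau}$.

**Assumption 1 (Disturbance).** *$\mathcal W$ is a compact convex subset of a Euclidean space and contains $0$.*

**Assumption 2 (Cost Function).** *Each $c_t$ is continuous, and $c_t(x,u)\ge\underline\alpha\sigma(x)$ for a function $\sigma\ge0$ and a constant $\underline\alpha>0$.*

**Assumption 3 (Clairvoyant Attenuation).** *There are $\overline\alpha,\overline\gamma>0$ such that $V^{t,\tau}(x,w)\le\overline\alpha\sigma(x)+\overline\gamma\|w\|^2$ for all $t,\tau,x,w$.*

Assumptions 2 and 3 come from [1]. We keep the notation $\kappa=\overline\alpha/\underline\alpha$.

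Let $\mathcal K^{t,\tau}$ be the set of sequences $w_{t:\tau}$ that are still possible when $u_t$ is chosen. It is $\mathcal W^{\tau-t+1}$ if $M_w=0$, and $\{w_t\}\times\mathcal W^{\tau-t}$ if $M_w=1$.

**Assumption 4 (Curvature).** *There is $\Lambda\ge0$ such that, for all $t,\tau,x,u$, the function $Q^{t,\tau}(x,u,w)-\Lambda\|w\|^2$ is concave in $w$ on every set $\mathcal K^{t,\tau}$.*

The form for $M_w=0$ implies the form for $M_w=1$. The latter also holds whenever every $V^{t,\tau}(x,\cdot)-\Lambda\|\cdot\|^2$ is concave.

The assumption is one-sided. It permits the concave kinks that appear when the optimal plan of a nonconvex problem jumps. Lemma 3 gives a local test for it.

We say that $R^p_T(\gamma)$ *grows linearly* for a class of controllers if there are $a,P>0$ with the following property. For every controller in the class, every $x_1$ and every $T$, some disturbance sequence gives $R^p_T(\gamma)\ge a\lfloor T/P\rfloor$.

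## 3 Related Works

*Online Control*: The closest works are [1] and its sequel [2]. For linear dynamics, [2] obtains attenuation $(2\kappa+O(1/M))\overline\gamma$ from $M>4\kappa^3$ steps of both cost and disturbance preview. Regret against a policy class is studied in [14], and dynamic regret for linear systems in [15, 16].

*Robust Control and Games*: For linear systems with quadratic costs, the equality of causal and clairvoyant levels is classical [3, 4]. It is closely tied to the result of Khargonekar and Poolla [5] that nonlinear controllers do not improve the optimal gain. Tadmor [6] developed the theory from open-loop max–min problems. Constraints, bounded disturbances and preview are treated for quadratic costs in [10, 11, 12].

Steering by an open-loop max–min value is the *programmed maximin* method of Krasovskii and Subbotin [8]. It gives the value of a differential game under regularity conditions, such as uniqueness of the extremal solutions. Worst-case certainty equivalence [7] is related. Theorem 1 belongs to this tradition. It replaces uniqueness by a curvature bound and uses randomization to handle competing optimal plans.

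*Receding Horizon Control*: The averaging step in Lemma 2 comes from [9] and is also used in [1]. Köhler [13] bounds cumulative cost linearly in the disturbance energy for certainty-equivalent adaptive nonlinear predictive control. Our concern is the optimal coefficient of that energy, for a known system.

*Martingales and Online Learning*: Deriving an online algorithm from a potential and a minimax theorem is standard [17]. The function $U$ in (6) is the Burkholder function behind Pisier's renorming theorem [18]. It is used for online learning in [19, 20], and Lemma 4(a) is not new. We are not aware of an earlier identification of its constant with the price of causality in control.

## 4 Online Robust Controller: Algorithms

### 4.1 Nonlinear System

The controller keeps track of the law $\mu_t$ of the state under its own randomization. This law is finitely supported. A *kernel* $p$ assigns a finitely supported distribution on $\mathcal U$ to each state in the support.

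For a design level $\gamma$, define

$$L^{t,\tau}_\mu(p,w)=\mathbb E_{x\sim\mu,\;u\sim p(\cdot|x)}\,Q^{t,\tau}(x,u,w)-\gamma\|w\|^2 .\tag{2}$$

At each step the controller solves

$$\inf_p\ \max_{w\in\mathcal K^{t,\tau}}L^{t,\tau}_{\mu}(p,w).\tag{3}$$

The maximum exists because $Q^{t,\tau}$ is an infimum of continuous functions, hence upper semicontinuous in $w$. The same is true of $V^{t,\tau}$.

**Algorithm 1** (Nonlinear system, no future disturbances)

1. **Input:** $M$, $\gamma$ and a tolerance $\delta>0$. Let $\mu_1$ be the point mass at $x_1$.
2. **For** $t=1,\dots,T$:
   - Set $\tau_t=\min\{t+M-1,T\}$. Observe $x_t$ and $c_{t:\tau_t}$, and also $w_t$ if $M_w=1$.
   - Choose a kernel $p_t$ that solves (3) within $2^{-t}\delta$, with $\mu=\mu_t$ and $\tau=\tau_t$. The choice depends only on the data of (3).
   - Apply $u_t\sim p_t(\cdot|x_t)$.
   - Once $w_t$ is known, let $\mu_{t+1}$ be the law of $f(x,u,w_t)$ for $x\sim\mu_t$ and $u\sim p_t(\cdot|x)$.

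For fixed cost and disturbance sequences, $\mu_t$ and $p_t$ are not random. By induction, $\mu_t$ is the law of $x_t$.

#### 4.1.1 Discussion

The no-preview controller of [1] fixes all $M$ inputs before maximizing over the disturbance. Problem (3) fixes only the first input and plans the rest as though the disturbance will be revealed. The analysis shows that this optimism costs nothing when $\gamma\ge\Lambda$.

We make no efficiency claim for nonconvex problems. Evaluating $Q^{t,\tau}$ is a trajectory optimization, and the support of $\mu_t$ may grow.

### 4.2 Linear System with a Norm Cost

Let $Y=(\mathbb R^d,\|\cdot\|_Y)$ be a normed space. A *$Y$-system* has $\mathcal X=\mathbb R^n$, $\mathcal U=\mathbb R^m$, a closed Euclidean ball $\mathcal W$ centred at $0$, and

$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad c_t(x,u)=\|C_tx+D_tu\|_Y^2+\|C'_tx+D'_tu\|^2 .\tag{4}$$

It is required to satisfy Assumptions 2 and 3 with $\sigma(x)=\|x\|^2$. It need not satisfy Assumption 4.

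Let $\epsilon_1,\epsilon_2,\dots$ be random signs. A finite sequence $(y_i)$ in $Y$ is *predictable* if $y_i$ is a function of $\epsilon_{1:i-1}$. Define $\beta=\beta(Y)$ as the least constant such that

$$\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|_Y^2\le\beta\sum_i\mathbb E\|y_i\|_Y^2\tag{5}$$

for all predictable sequences. This is the square of the dyadic martingale type 2 constant, and $1\le\beta\le d$ by Lemma 5. Put

$$U(z)=\sup_{(y_i)\ \text{predictable}}\Big\{\mathbb E\Big\|z+\sum_i\epsilon_iy_i\Big\|_Y^2-\beta\sum_i\mathbb E\|y_i\|_Y^2\Big\}.\tag{6}$$

The *surrogate cost* is $\tilde c_t(x,u)=U(C_tx+D_tu)+\|C'_tx+D'_tu\|^2$. Let $\tilde Q$ be the corresponding function $Q$.

**Algorithm 2** (Linear system, no future disturbances)

1. **Input:** $M$, $\gamma$ and a tolerance $\delta>0$.
2. **For** $t=1,\dots,T$: set $\tau_t=\min\{t+M-1,T\}$ and apply an input $u_t$ that solves, within $2^{-t}\delta$,
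$$\inf_u\ \max_{w\in\mathcal K^{t,\tau_t}}\big\{\tilde Q^{t,\tau_t}(x_t,u,w)-\gamma\|w\|^2\big\}.$$

#### 4.2.1 Discussion

Algorithm 2 is deterministic. At the levels $\gamma$ used below, each step is a convex–concave saddle point problem.

For $\ell_q$ with $2\le q<\infty$, the function (6) need not be computed. One can keep the original cost and use $q-1$ in place of $\beta$, because of the inequality [22]

$$\tfrac12\big(\|z+h\|_q^2+\|z-h\|_q^2\big)\le\|z\|_q^2+(q-1)\|h\|_q^2 .\tag{7}$$

## 5 Analysis and Results

### 5.1 Analysis for the Nonlinear Case

Our potential is the worst excess cost of a clairvoyant controller whose initial state has law $\mu$:

$$G^{t,\tau}(\mu)=\max_{w\in\mathcal W^{\tau-t+1}}\big\{\mathbb E_{x\sim\mu}V^{t,\tau}(x,w)-\gamma\|w\|^2\big\},\qquad G^{\tau+1,\tau}=0 .$$

Taking $w=0$ shows that $G^{t,\tau}\ge0$. The first lemma says that this potential pays for the causal controller's cost.

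**Lemma 1.** *Let Assumptions 1, 2 and 4 hold with $M_w\in\{0,1\}$, and let $\gamma\ge\Lambda$. Suppose $p$ solves (3) within $\delta$. Let $x\sim\mu$ and $u\sim p(\cdot|x)$, and let $\mu^+$ be the law of $f(x,u,w_t)$ for the realized $w_t$. Then*
$$\mathbb E\,c_t(x,u)-\gamma\|w_t\|^2+G^{t+1,\tau}(\mu^+)\le G^{t,\tau}(\mu)+\delta .$$

The proof is in Appendix A. Summing over time gives the exact minimax value of $R^p_T$.

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold with $M_w\in\{0,1\}$, and let the costs be known ($M_c\ge T$). For every $\gamma\ge\Lambda$,*
$$\inf_{\pi}\ \sup_{w\in\mathcal W^T}R^p_T(\gamma)=\max_{w\in\mathcal W^T}\big\{V^{1,T}(x_1,w)-\gamma\|w\|^2\big\},$$
*where $\pi$ ranges over randomized controllers. Algorithm 1 with $M=T$ is within $\delta$ of this value. If Assumption 3 also holds and $\gamma\ge\overline\gamma$, the value is at most $\overline\alpha\sigma(x_1)$.*

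*Proof*: Every realized cost is at least $V^{1,T}(x_1,w)$, which gives the lower bound. For Algorithm 1, summing Lemma 1 with $\tau=T$ gives
$$\mathbb E\sum_{t=1}^Tc_t-\gamma\|w\|^2\le G^{1,T}(\mu_1)+\delta .$$
The right side is nonnegative, so it also bounds $R^p_T(\gamma)$. The last claim is immediate from Assumption 3. ∎

The curvature condition has an exact operational meaning. Say that a class of controllers has *incremental attenuation $\gamma$* if the following holds. For every window $[t,\tau]$, initial state $x$, forecast $\hat w\in\mathcal W^{\tau-t+1}$ and $\delta>0$, there are a vector $g$ and a controller in the class such that, for all $w\in\mathcal W^{\tau-t+1}$,

$$\mathbb E\sum_{k=t}^{\tau}c_k\le V^{t,\tau}(x,\hat w)+\langle g,w-\hat w\rangle+\gamma\|w-\hat w\|^2+\delta .\tag{8}$$

Such a controller is nearly optimal on the forecast, and its cost bound has curvature $\gamma$ in the forecast error.

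**Corollary 1.** *Let Assumptions 1 and 2 hold, and let the costs be known. For $\gamma\ge0$, the following are equivalent.*

*(a) Every function $V^{t,\tau}(x,\cdot)-\gamma\|\cdot\|^2$ is concave.*

*(b) Randomized controllers with $M_w=1$ have incremental attenuation $\gamma$.*

*(c) Clairvoyant controllers have incremental attenuation $\gamma$.*

The proof is in Appendix B. In the unconstrained linear-quadratic case, with $\mathcal W$ a ball centred at $0$, condition (a) reduces to $V^{t,\tau}(0,w)\le\gamma\|w\|^2$. This recovers the fact quoted in the introduction.

To handle a finite cost preview, we bound the increase in the potential when the window is extended.

**Lemma 2.** *Let Assumptions 1–4 hold with $M_w\in\{0,1\}$. Let $\gamma\ge\Lambda$, $\gamma>\overline\gamma$ and $t\le\tau<T$. For every finitely supported $\mu$,*
$$G^{t,\tau+1}(\mu)\le G^{t,\tau}(\mu)+\frac{\kappa^2}{\tau-t+1}\cdot\frac{\gamma}{\gamma-\overline\gamma}\cdot\underline\alpha\,\mathbb E_\mu\sigma(x).$$

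The proof is in Appendix C. The increase contains no disturbance term, so the attenuation does not deteriorate as $M$ grows.

**Theorem 2.** *Let Assumptions 1–4 hold with $M_w\in\{0,1\}$, and let $M_c=M>\kappa^2+1$. Put $r=\kappa/\sqrt{M-1}$ and $\gamma_0=\max\{\Lambda,\overline\gamma\}$. For every $T$ and all cost and disturbance sequences fixed in advance, Algorithm 1 with $\gamma=\gamma_0/(1-r)$ satisfies*
$$\mathbb E\sum_{t=1}^Tc_t(x_t,u_t)\le\frac{\gamma_0}{(1-r)^2}\sum_{t=1}^T\|w_t\|^2+\frac{\overline\alpha\sigma(x_1)+\delta}{1-r}.$$

*Proof*: Let $\Phi_t=G^{t,\tau_t}(\mu_t)$, and set $\Phi_{T+1}=0$ and $c_{T+1}=0$. Our choice of $\gamma$ gives $\gamma/(\gamma-\overline\gamma)\le1/r$.

If $t<T$ and $\tau_{t+1}>\tau_t$, the window $[t+1,\tau_t]$ has length $M-1$. Lemma 2 and Assumption 2 then give
$$\Phi_{t+1}\le G^{t+1,\tau_t}(\mu_{t+1})+r\,\mathbb E\,c_{t+1}.$$
In all other cases $\Phi_{t+1}=G^{t+1,\tau_t}(\mu_{t+1})$, so the same inequality holds. Combining it with Lemma 1,
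$$\mathbb E\,c_t-r\,\mathbb E\,c_{t+1}\le\gamma\|w_t\|^2+\Phi_t-\Phi_{t+1}+2^{-t}\delta .$$
Sum over $t$, use $\Phi_1\le\overline\alpha\sigma(x_1)$, and divide by $1-r$. ∎

The proof uses Assumptions 3 and 4 only on windows of length at most $M$.

For smooth systems, Assumption 4 can be checked from the second variation along optimal trajectories. No uniqueness or continuous dependence of these trajectories is required.

**Lemma 3.** *Let Assumption 1 hold, let $\mathcal X=\mathbb R^n$, let $\mathcal U$ be compact, and let $f$ and $c_t$ be $C^2$. Suppose that for every $t,\tau,x,u_t,w$, some continuation $u_{t+1:\tau}$ attaining $Q^{t,\tau}(x,u_t,w)$ has the following property. For each direction $h$ (with $h_t=0$ if $M_w=1$), there is $v$ with $v_t=0$ such that $u+sv$ is admissible for small $|s|$ and*
$$\frac12\frac{d^2}{ds^2}\Big|_{s=0}J^{t,\tau}(x,u+sv,w+sh)\le\Lambda\|h\|^2 .$$
*Then Assumption 4 holds.*

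*In particular, suppose that $\|\partial_xf\|\le\rho<1$, $\|\partial_wf\|\le1$, $\|\partial^2_{(x,w)}f\|\le L_f$, $\|\nabla_xc_t\|\le\alpha_c$ and $\|\nabla_x^2c_t\|\le2L_c$. Then Assumption 4 holds for $M_w=0$ with the horizon-independent constant*
$$\Lambda=\frac{L_c}{(1-\rho)^{2}}+\frac{\alpha_cL_f}{(1-\rho)^{3}}.$$

The proof is in Appendix D.

### 5.2 Analysis for the Linear Case

For linear dynamics, superposition converts Assumption 3 into a curvature bound for the surrogate cost.

**Lemma 4.** *(a) The function (6) is convex and satisfies $\|z\|_Y^2\le U(z)\le\beta\|z\|_Y^2$. With $b=\beta$, it also satisfies*
$$\tfrac12\big(U(z+h)+U(z-h)\big)\le U(z)+b\|h\|_Y^2\quad\text{for all }z,h.\tag{9}$$

*(b) In a $Y$-system, form the surrogate costs from any convex $U\ge0$ that satisfies (9) with some $b\ge1$. Suppose that $Q^{t,\tau}(0,0,h)\le\gamma'\|h\|^2$ for all $t\le\tau$ and all $h\in\mathcal W^{\tau-t+1}$ (with $h_t=0$ if $M_w=1$). Then the surrogate costs satisfy Assumption 4 with $\Lambda=b\gamma'$.*

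The proof is in Appendix E. The next theorem shows that the resulting factor $\beta$ is exact.

**Theorem 3.** *Let $Y$ be a finite-dimensional normed space and let $\beta=\beta(Y)$.*

*(i) Consider any $Y$-system with $M_w=1$ and $M_c=M>\beta^2\kappa^2+1$. Put $r=\beta\kappa/\sqrt{M-1}$. Algorithm 2 with $\gamma=\beta\overline\gamma/(1-r)$ satisfies*
$$\sum_{t=1}^Tc_t(x_t,u_t)\le\frac{\beta\overline\gamma}{(1-r)^2}\sum_{t=1}^T\|w_t\|^2+\frac{\beta\overline\alpha\|x_1\|^2+\delta}{1-r}.$$
*If the costs are known, the statement holds with $M=T$ and $r=0$. For $M_w=0$, both statements hold with $\overline\gamma$ replaced by $\max\{\overline\gamma,\overline\alpha\|B_w\|^2\}$.*

*(ii) For every $M_w\ge0$, $\overline\gamma>0$ and $0<\gamma<\beta\overline\gamma$, there is a $Y$-system with this $\overline\gamma$ for which $R^p_T(\gamma)$ grows linearly for all randomized controllers with disturbance preview $M_w$, even if they know all the costs. The system has scalar input, scalar disturbance and periodic costs.*

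*Proof*: (i) By Lemma 4(a), $c_t\le\tilde c_t\le\beta c_t$. So the surrogate costs satisfy Assumption 2 with $\underline\alpha$, and Assumption 3 with $\beta\overline\alpha$ and $\beta\overline\gamma$. Assumption 3 for the original costs gives
$$Q^{t,\tau}(0,0,h)\le\overline\alpha\|B_wh_t\|^2+\overline\gamma\|h_{t+1:\tau}\|^2 .$$
By Lemma 4(b), the surrogate costs satisfy Assumption 4. The constant is $\Lambda=\beta\overline\gamma$ if $M_w=1$, and $\Lambda=\beta\max\{\overline\gamma,\overline\alpha\|B_w\|^2\}$ if $M_w=0$.

The function $\tilde Q$ is a partial infimum of a jointly convex function, so it is convex in $u$. Replacing a kernel by its mean therefore does not increase (2). Hence Algorithm 2 is an instance of Algorithm 1 for the surrogate costs, with every $\mu_t$ a point mass. Apply Theorems 1 and 2 and use $c_t\le\tilde c_t$.

Part (ii) is proved in Appendix F. ∎

In (ii), the state dimension and $\kappa$ depend on $Y$, $M_w$ and $\gamma/\overline\gamma$. There is thus no conflict with [1], where the preview must exceed $\kappa^2+1$.

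The following standard values make the theorem explicit. A proof is included in Appendix G.

**Lemma 5.** *For a $d$-dimensional space, $1\le\beta(Y)\le d$, and $\beta(Y)=1$ exactly when the norm comes from an inner product. Moreover:*

- *$\beta(\ell_q^d)=d^{2/q-1}$ for $1\le q\le2$;*
- *$\sup_d\beta(\ell_q^d)=q-1$ for $2\le q<\infty$;*
- *$\lfloor\log_2d\rfloor\le\beta(\ell_\infty^d)\le2\mathrm e\ln d$ for $d\ge3$.*

Among squared-norm costs, then, the equality of causal and clairvoyant attenuation for all linear systems characterizes the quadratic ones.

### 5.3 Sharpness of the Nonlinear Guarantees

**Theorem 4.** *Fix any disturbance preview $M_w\ge0$ for the controller, and let it know all the costs. Both systems below satisfy Assumptions 1–3 and the stronger ($M_w=0$) form of Assumption 4.*

*(i) For all $0<\overline\gamma\le\Lambda$ and $0<\gamma<\Lambda$, there is a system with constants $\overline\gamma$ and $\Lambda$ for which $R^p_T(\gamma)$ grows linearly for all randomized controllers.*

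*(ii) For every $\gamma>0$, there is a system with $\overline\gamma=\Lambda=2$ and two input values for which $R^p_T(\gamma)$ grows linearly for all deterministic controllers.*

*Proof*: (i) Let $q=1+\Lambda/\overline\gamma\ge2$. By Lemma 5, there is $d$ with $\beta(\ell_q^d)\overline\gamma>\gamma$. Take the system of Theorem 3(ii) for $Y=\ell_q^d$. Step 3 of Appendix F shows that it satisfies $Q^{t,\tau}(0,0,h)\le\overline\gamma\|h\|^2$ for all $h$. Apply Lemma 4(b) with $U=\|\cdot\|_q^2$, using (7). The original costs then satisfy Assumption 4 with constant $(q-1)\overline\gamma=\Lambda$.

Part (ii) is proved in Appendix H. ∎

Together, Theorems 1 and 4(i) answer the attenuation question of [1] for the class with constants $\overline\gamma\le\Lambda$ and known costs. The smallest level that can be guaranteed with sublinear $R^p_T$ is $\Lambda$, and at that level $R^p_T$ is bounded. Theorem 2 approaches the same level with a finite cost preview.

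## References

[1] D. Muthirayan and P. P. Khargonekar. Online learning robust control of nonlinear dynamical systems. arXiv:2106.04092, 2021.

[2] D. Muthirayan, D. Kalathil and P. P. Khargonekar. Online robust control of linear dynamical systems with limited prediction. arXiv:2111.15063, 2021.

[3] Z. Nehari. On bounded bilinear forms. *Annals of Mathematics* 65, 1957.

[4] W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis* 20, 1975.

[5] P. P. Khargonekar and K. Poolla. Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers. *Systems & Control Letters* 6, 1986.

[6] G. Tadmor. Worst-case design in the time domain: the maximum principle and the standard $H_\infty$ problem. *Mathematics of Control, Signals and Systems* 3, 1990.

[7] T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, 1995.

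[8] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[9] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control* 50, 2005.

[10] D. Q. Mayne, S. V. Raković, R. B. Vinter and E. C. Kerrigan. Characterization of the solution to a constrained $H_\infty$ optimal control problem. *Automatica* 42, 2006.

[11] D. Mannini and J. B. Rawlings. Disturbance attenuation regulator I-A: signal bound finite horizon solution. arXiv:2601.10867, 2026.

[12] J. Liu and P. Seiler. Regret of $H_\infty$ preview controllers. arXiv:2602.01420, 2026.

[13] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[14] N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh. Online control with adversarial disturbances. *ICML*, 2019.

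[15] G. Goel and B. Hassibi. Regret-optimal control in dynamic environments. arXiv:2010.10473, 2020.

[16] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu and A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. *NeurIPS*, 2021.

[17] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.

[18] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* 20, 1975.

[19] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

[20] D. J. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. arXiv:1803.07617, 2018.

[21] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 1953.

[22] K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115, 1994.

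## Appendix A: Proof of Lemma 1

We use the following case of Fan's minimax theorem [21]. Let $\mathcal K$ be a compact convex subset of a Euclidean space, and let $\mathcal P$ be a convex subset of a vector space. Suppose $L:\mathcal P\times\mathcal K\to\mathbb R$ is affine in $p$, and concave and upper semicontinuous in $w$. Then $\inf_p\max_wL=\max_w\inf_pL$.

For use in Appendix B we prove slightly more. Fix vectors $\lambda_k$. In (2), in $G$ and in the statement, replace each $\gamma\|w_k\|^2$ by
$$\psi_k(w_k)=\gamma\|w_k\|^2+\langle\lambda_k,w_k\rangle .$$
Write $L=L^{t,\tau}_\mu$ and $\mathcal K=\mathcal K^{t,\tau}$.

The kernels form a convex set, and $L$ is affine in the kernel. Since $\gamma\ge\Lambda$, Assumption 4 makes $L$ concave on $\mathcal K$. It is also upper semicontinuous. For fixed $w$, the input can be optimized separately at each state in the support of $\mu$. Therefore
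$$\inf_{p'}\max_{w\in\mathcal K}L(p',w)=\max_{w\in\mathcal K}\Big\{\mathbb E_\mu V^{t,\tau}(x,w)-\sum_{k=t}^{\tau}\psi_k(w_k)\Big\}\le G^{t,\tau}(\mu).$$

Every continuation of the realized $w_t$ lies in $\mathcal K$. By the definitions of $Q$ and $\mu^+$,
$$\mathbb E\,c_t-\psi_t(w_t)+G^{t+1,\tau}(\mu^+)=\max_{w_{t+1:\tau}}L\big(p,(w_t,w_{t+1:\tau})\big)\le\max_{w\in\mathcal K}L(p,w)\le G^{t,\tau}(\mu)+\delta .\qquad∎$$

## Appendix B: Proof of Corollary 1

Write $F(w)=V^{t,\tau}(x,w)-\gamma\|w\|^2$.

(a)⇒(b). Condition (a) gives Assumption 4 for $M_w=1$ with $\Lambda=\gamma$. An upper semicontinuous concave function on a compact convex set is the infimum of its affine majorants. So there is $\lambda$ such that
$$F(w)\le F(\hat w)+\langle\lambda,w-\hat w\rangle+\delta/2\quad\text{for all }w.$$
Use this $\lambda$ in Appendix A. The initial potential is then at most $F(\hat w)-\langle\lambda,\hat w\rangle+\delta/2$. Sum the one-step inequality over $[t,\tau]$, with total tolerance $\delta/2$, to obtain
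$$\mathbb E\sum_{k=t}^{\tau}c_k\le\gamma\|w\|^2+F(\hat w)+\langle\lambda,w-\hat w\rangle+\delta .$$
This is (8) with $g=\lambda+2\gamma\hat w$.

(b)⇒(c) is immediate.

(c)⇒(a). Every controller pays at least $V^{t,\tau}(x,w)$. So (8) gives
$$F(w)\le F(\hat w)+\langle g-2\gamma\hat w,w-\hat w\rangle+\delta\quad\text{for all }w.$$
Since $\hat w$ and $\delta$ are arbitrary, $F$ is an infimum of affine functions and is concave. ∎

## Appendix C: Proof of Lemma 2

Write $G=G^{t,\tau}(\mu)$, $G'=G^{t,\tau+1}(\mu)$, $s=\mathbb E_\mu\sigma(x)$ and $H=\tau-t+1$. Costs are nonnegative and $0\in\mathcal W$, so $0\le G\le G'$.

Let $w^*=w^*_{t:\tau+1}$ attain $G'$. Assumption 3 gives $G'\le\overline\alpha s-(\gamma-\overline\gamma)\|w^*\|^2$. Hence
$$G+\gamma\|w^*\|^2\le G'+\frac{\gamma}{\gamma-\overline\gamma}(\overline\alpha s-G')\le\frac{\gamma}{\gamma-\overline\gamma}\,\overline\alpha s .\tag{10}$$

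Consider an auxiliary run from $x_t\sim\mu$ with disturbance $w^*$. At each time in $[t,\tau]$ it uses a kernel from Lemma 1 with terminal time $\tau$, and the tolerances sum to $\delta$. Since $G^{j,\tau}\ge0$, summing Lemma 1 gives
$$\mathbb E\sum_{k=t}^{j-1}c_k\le G+\gamma\|w^*_{t:j-1}\|^2+\delta\qquad(t\le j\le\tau+1).\tag{11}$$

By (11) at $j=\tau+1$ and Assumption 2, some $j\in[t,\tau]$ satisfies
$$\underline\alpha H\,\mathbb E\sigma(x_j)\le G+\gamma\|w^*\|^2+\delta .\tag{12}$$

A clairvoyant controller may follow the auxiliary run until this time $j$ and then optimize. So Assumption 3 and (11) give
$$\begin{aligned}\mathbb E_\mu V^{t,\tau+1}(x,w^*)&\le\mathbb E\sum_{k=t}^{j-1}c_k+\overline\alpha\,\mathbb E\sigma(x_j)+\overline\gamma\|w^*_{j:\tau+1}\|^2\\&\le G+\gamma\|w^*\|^2+\delta+\overline\alpha\,\mathbb E\sigma(x_j).\end{aligned}$$
Thus $G'\le G+\delta+\overline\alpha\,\mathbb E\sigma(x_j)$. Insert (12) and (10), and let $\delta\to0$. ∎

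## Appendix D: Proof of Lemma 3

Since $\mathcal U$ is compact, $Q^{t,\tau}$ is continuous. Let $F(s)$ be the restriction of $Q^{t,\tau}(x,u_t,\cdot)-\Lambda\|\cdot\|^2$ to a segment in $\mathcal K^{t,\tau}$ with direction $h$.

At an interior point $w$ of the segment, $Q^{t,\tau}(x,u_t,w\pm ah)\le J^{t,\tau}(x,u\pm av,w\pm ah)$ for small $a$, with equality at $a=0$. Hence, at every interior $s$,
$$\limsup_{a\to0}\frac{F(s+a)+F(s-a)-2F(s)}{a^2}\le0 .\tag{13}$$

Suppose $F$ falls below its chord $l$ somewhere on an interval $[s_0,s_1]$. For small $\theta>0$, the function $F(s)-l(s)+\theta(s-s_0)(s_1-s)$ then has an interior minimum. At that point the quotient in (13) is at least $2\theta$, a contradiction. So $F$ is concave.

For the last claim, take $v=0$ and let dots denote derivatives in $s$. Then $\dot x_t=\ddot x_t=0$ and
$$\|\dot x_{k+1}\|\le\rho\|\dot x_k\|+\|h_k\|,\qquad\|\ddot x_{k+1}\|\le\rho\|\ddot x_k\|+L_f\big(\|\dot x_k\|^2+\|h_k\|^2\big).$$
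It follows that $\sum_k\|\dot x_k\|^2\le(1-\rho)^{-2}\|h\|^2$ and $\sum_k\|\ddot x_k\|\le2L_f(1-\rho)^{-3}\|h\|^2$. Finally,
$$\tfrac12\ddot J\le L_c\sum_k\|\dot x_k\|^2+\tfrac12\alpha_c\sum_k\|\ddot x_k\|.\qquad∎$$

## Appendix E: Proof of Lemma 4

(a) The zero sequence gives $U(z)\ge\|z\|_Y^2$, and (5) gives $U(0)=0$. The function $U$ is even, and it is convex as a supremum of convex functions.

Take predictable sequences for $z+h$ and $z-h$, padded with zeros to equal length. Form a sequence for $z$ whose first vector is $h$ and which continues with one or the other according to the first sign. Taking suprema gives (9) with $b=\beta$.

At $z=0$ this reads $U(h)\le\beta\|h\|_Y^2$. So $U$ is finite, and hence continuous.

(b) Let $w\pm h\in\mathcal K^{t,\tau}$. Since $\mathcal W$ is symmetric and convex, $h\in\mathcal W^{\tau-t+1}$. Also $h_t=0$ if $M_w=1$.

Take an input sequence $u$ with the prescribed first entry $u_t$, and a sequence $v$ with $v_t=0$. The trajectory of $(x,u\pm v,w\pm h)$ is that of $(x,u,w)$ plus or minus that of $(0,v,h)$. Apply (9) and the parallelogram law at each time. With $\tilde J$ the total surrogate cost,
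$$\tfrac12\big[\tilde J(x,u+v,w+h)+\tilde J(x,u-v,w-h)\big]\le\tilde J(x,u,w)+b\,J(0,v,h).$$
Taking infima over $u_{t+1:\tau}$ and $v_{t+1:\tau}$ gives
$$\tfrac12\big[\tilde Q(x,u_t,w+h)+\tilde Q(x,u_t,w-h)\big]\le\tilde Q(x,u_t,w)+b\gamma'\|h\|^2 .$$
Thus $\tilde Q-b\gamma'\|w\|^2$ is midpoint concave on $\mathcal K^{t,\tau}$. Being upper semicontinuous, it is concave. ∎

## Appendix F: Proof of Theorem 3(ii)

By scaling the costs, we may take $\overline\gamma=1$, so that $\gamma<\beta$. We build a system in which a clairvoyant controller cancels all but one increment of a martingale, while a causal controller gains nothing from its inputs.

**Step 1: a martingale with fixed directions.** Choose a predictable sequence, with all norms at most $1$, such that
$$Z:=\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|_Y^2>\gamma S,\qquad S:=\sum_i\mathbb E\|y_i\|_Y^2 .$$
View it as a binary tree with a vector at each node. Number the nodes $1,\dots,K$, with parents before children.

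Now give each node $j$ its own random sign $\epsilon_j$. Walk down from the root, choosing each child by the sign of the current node. Let $\hat y_j$ be the $Y$-unit vector in the direction of the vector at $j$, chosen arbitrarily if that vector is zero. Let $a_j\in[0,1]$ be the norm of that vector if the walk visits $j$, and $0$ otherwise.

Then $a_j$ is a function of $\epsilon_{1:j-1}$. The signs met along the walk are independent and uniform, so
$$Z=\mathbb E\Big\|\sum_{j=1}^K\epsilon_ja_j(\epsilon_{1:j-1})\hat y_j\Big\|_Y^2,\qquad S=\sum_{j=1}^K\mathbb E\,a_j^2 .\tag{14}$$

**Step 2: the system.** Time is divided into periods of length $P$. Each period consists of blocks $1,\dots,K$, followed by $2^K$ output steps indexed by $\omega\in\{-1,1\}^K$. Block $j$ consists, in order, of:

- $2^{j-1}$ control slots, indexed by $\eta\in\{-1,1\}^{j-1}$;
- $M_w$ idle steps;
- $2^{j-1}$ disturbance slots, with the same indices.

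Write $u_{j,\eta}$ and $w_{j,\eta}$ for the input and the disturbance in the matching slots of the current period.

Let $\mathcal W=[-1,1]$. The state is a shift register holding the last $P$ inputs and the last $P$ disturbances. This is a linear time-invariant system.

At output step $\omega$, define $C_t$ by
$$C_tx=2^{-K/2}\sum_{j=1}^K\omega_j\,2^{(j-1)/2}\big(w_{j,\omega_{1:j-1}}-u_{j,\omega_{1:j-1}}\big)\hat y_j .$$
At all other steps put $C_t=0$. The sum of $\|C_tx_t\|_Y^2$ over a period is
$$\mathbb E_\omega\Big\|\sum_{j=1}^K\omega_j\,2^{(j-1)/2}\big(w_{j,\omega_{1:j-1}}-u_{j,\omega_{1:j-1}}\big)\hat y_j\Big\|_Y^2,\tag{15}$$
where $\omega$ is uniform. The costs are
$$c_t(x,u)=\Theta^{-1}\big(\|C_tx\|_Y^2+\theta\|x\|^2\big),\qquad\Theta=(1+\theta)(1+2P\theta),$$
with $\theta>0$ so small that $Z/\Theta>\gamma S$. They have the form (4) and satisfy Assumption 2.

**Step 3: the clairvoyant bound.** Fix a window $[t,\tau]$. At every control slot strictly after $t$, set the input equal to the disturbance in the matching slot, or to $0$ if that slot is after $\tau$. Set all other inputs, including $u_t$, to $0$.

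First let $x_t=0$. Consider a difference $w_{j,\eta}-u_{j,\eta}$ that enters an output in the window. It vanishes if its control slot is after $t$, or if its disturbance slot is before $t$. All remaining differences belong to the single block containing $t$, and each equals a disturbance in the window.

So at most one index $j$, in one period, contributes to (15). Since $\|\hat y_j\|_Y=1$, this gives $\sum_k\|C_kx_k\|_Y^2\le\|w\|^2$. Also $\sum_k\|x_k\|^2\le P(\|u\|^2+\|w\|^2)\le2P\|w\|^2$. The total cost is therefore at most $\|w\|^2/(1+\theta)$. In particular,
$$Q^{t,\tau}(0,0,w)\le\|w\|^2 .$$

For general $x_t=x$, add the free response. It vanishes after $P$ steps, so it costs at most $C\|x\|^2$ for a constant $C$ independent of the window. The square root of the total cost is a seminorm of the trajectory. Using $(a+b)^2\le(1+1/\theta)a^2+(1+\theta)b^2$, we obtain
$$V^{t,\tau}(x,w)\le(1+1/\theta)C\|x\|^2+\|w\|^2 .$$
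This is Assumption 3 with $\overline\gamma=1$.

**Step 4: the causal bound.** In each complete period, draw fresh random signs $\zeta_1,\dots,\zeta_K$ and set
$$w_{j,\eta}=2^{-(j-1)/2}\,\zeta_j\,a_j(\zeta_1\eta_1,\dots,\zeta_{j-1}\eta_{j-1}).$$
All other disturbances are $0$. These values lie in $\mathcal W$. By (14), the energy in the period is $S$ for every $\zeta$.

Condition on the controller's randomness and on the earlier periods. Because of the idle steps, $u_{j,\eta}$ is then a function of $\zeta_{1:j-1}$.

Put $\epsilon_j=\zeta_j\omega_j$. Then $\epsilon$ and $\omega$ are independent and uniform, and the vector in (15) equals
$$\sum_j\epsilon_ja_j(\epsilon_{1:j-1})\hat y_j-\sum_j\omega_j\,2^{(j-1)/2}u_{j,\omega_{1:j-1}}\hat y_j .$$
Given $\epsilon$, the coefficient $u_{j,\omega_{1:j-1}}$ depends only on $\omega_{1:j-1}$, since $\zeta_i=\epsilon_i\omega_i$. So the second sum has conditional mean zero. By Jensen's inequality and (14), the expectation of (15) over $\zeta$ is at least $Z$.

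Each complete period thus contributes at least $Z/\Theta-\gamma S>0$ to the expected excess cost. The remaining steps contribute a nonnegative amount. The disturbances are independent of the controller's randomness, so some fixed sequence gives
$$R^p_T(\gamma)\ge(Z/\Theta-\gamma S)\lfloor T/P\rfloor .\qquad∎$$

## Appendix G: Proof of Lemma 5

A single vector gives $\beta\ge1$. For an inner product norm $|\cdot|$, martingale differences are orthogonal, so $\beta=1$. Consequently, if $|z|\le\|z\|_Y\le D|z|$ for all $z$, then $\beta(Y)\le D^2$. John's ellipsoid theorem provides such a norm with $D=\sqrt d$.

If $\beta=1$, two constant vectors give $\|x+y\|_Y^2+\|x-y\|_Y^2\le2\|x\|_Y^2+2\|y\|_Y^2$. Applying this to $x+y$ and $x-y$ gives the reverse inequality. So the parallelogram law holds, and the norm comes from an inner product.

For $1\le q\le2$, take $D=d^{1/q-1/2}$. The coordinate vectors attain the resulting bound.

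For $2\le q<\infty$, iterating (7) gives $\beta\le q-1$. For the converse, work in $L_q(\{-1,1\}^k)$ with the uniform measure, which is isometric to $\ell_q^{2^k}$. Let $\chi_i$ be the coordinate functions, fix $0<s<1$, and put
$$X_j=\prod_{i=1}^j(1+s\epsilon_i\chi_i),\qquad\lambda=\|1+s\chi_1\|_q>1 .$$
For every choice of signs, $\|X_j\|_q=\lambda^j$ and $\|s\chi_jX_{j-1}\|_q=s\lambda^{j-1}$. With one extra sign $\epsilon_0$, apply (5) to
$$\epsilon_0X_k=\epsilon_0\cdot1+\sum_{j=1}^k\epsilon_j\,(\epsilon_0s\chi_jX_{j-1}).$$
This gives
$$\beta(\ell_q^{2^k})\ge\frac{\lambda^{2k}}{1+s^2(\lambda^{2k}-1)/(\lambda^2-1)}\ \longrightarrow\ \frac{\lambda^2-1}{s^2}\qquad(k\to\infty).$$
Since $\lambda^2=1+(q-1)s^2+O(s^4)$, letting $s\to0$ proves the claim.

For $\ell_\infty^d$, comparison with $\ell_q^d$ at $q=2\ln d$ gives $\beta\le d^{2/q}(q-1)\le2\mathrm e\ln d$. For the lower bound, take $k=\lfloor\log_2d\rfloor$. The unit vectors $\chi_1,\dots,\chi_k$ satisfy $\|\sum_i\epsilon_i\chi_i\|_\infty=k$, so $\beta\ge k$. ∎

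## Appendix H: Proof of Theorem 4(ii)

**The system.** Fix an integer $N>4\gamma$. Let $\mathcal U=\{-1,1\}$ and $\mathcal W=[-2,2]$.

A period, of length $P$, consists of rounds $j=0,\dots,N-1$ followed by one evaluation step. Each round consists of a control slot, $M_w$ idle steps and a disturbance slot. Let $u^j$ and $w^j$ be the values in these slots.

The state, in $\mathcal X=\mathcal U^P\times\mathcal W^P$, is a shift register of the last $P$ inputs and disturbances. Let $\sigma(x)$ be the sum of squares of the stored disturbances. Define
$$\phi(s)=s+N(s-1)_+,\qquad z=\min\Big\{N,\ \min_{0\le j<N}\big(j+\phi(u^jw^j)\big)\Big\}.$$
The cost is $\sigma(x)/P$ at every step, plus $z_+^2$ at evaluation steps. Assumptions 1 and 2 hold.

**Assumption 4.** Fix $t,\tau,x,u_t$. The terms $\sigma(x_k)/P$ do not depend on the inputs. Their sum is a constant, at most $\sigma(x)$, plus $\sum_k\theta_kw_k^2$ with $0\le\theta_k\le1$.

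Consider a period whose evaluation step lies in $[t,\tau]$. Its rounds are of three kinds.

- A *finished* round has its disturbance slot before $t$. It contributes a constant to the minimum defining $z$.
- A *free* round has its control slot after $t$. Since $\phi$ is increasing, the optimal input makes it contribute $j-|w^j|$.
- At most one round $j$ is *pending*, meaning neither finished nor free.

If round $j$ is pending, the minimum contains a term that is at most $j+1$. That term comes from the next round, which is free, or it is the constant $N$. Now $\phi(s)\ne s$ only when $s>1$, and then both $j+s$ and $j+\phi(s)$ exceed $j+1$. So the pending term can be replaced by $j+u^jw^j$ without changing the optimal $z$.

The optimal $z$ is therefore a minimum of affine functions $l$ of the period's disturbances, each with gradient of norm at most $1$. For each such $l$, the function $l_+^2$ minus the period's disturbance energy is concave. The same holds for their minimum $z_+^2$. Different periods involve disjoint variables. So Assumption 4 holds for $M_w=0$ with $\Lambda=2$.

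**Assumption 3.** Look at round $0$ of each period.

- If it is free, the optimal $z$ is at most $0$.
- If it is pending, the optimal $z$ is at most $|w^0|$.
- If it is finished, $z_+\le(N+1)|w^0|$, and $w^0$ is stored in $x$. This occurs for at most one period.

Hence
$$V^{t,\tau}(x,w)\le\big((N+1)^2+1\big)\sigma(x)+2\|w\|^2 .$$

**The lower bound.** Given a deterministic controller, define the disturbances recursively by $w^j=2u^j$ in every complete period, and set all others to $0$. This is well defined because $u^j$ is chosen before $w^j$ is visible.

Then $\phi(u^jw^j)=N+2$ for all $j$, so $z=N$. Each complete period costs at least $N^2$ and has energy $4N$. Therefore
$$R^p_T(\gamma)\ge N(N-4\gamma)\lfloor T/P\rfloor .\qquad∎$$
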